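# When Cone-Closedness Suffices in Gordan's Theorem of the Alternative for Set Relations

Claude

*Autonomous unpublished manuscript*

Ogata proved a Gordan-type theorem of the alternative for six set relations induced by a solid convex cone. For the two relations of the form "there exists … for all", he assumed cone-compactness. We determine when cone-closedness is enough for these two relations. If the space has no continuous linear map onto $\ell^\infty$, in particular if it is separable or a reflexive Banach space, this happens exactly when the closure of the cone is polyhedral. Every other space carries a non-polyhedral cone for which closedness is enough. For vector lattices with a closed solid positive cone, the criterion is Dedekind $\sigma$-completeness. We also give optimal hypotheses on the sets for an arbitrary solid cone, and an application to robust feasibility.

*Keywords:* Set relation, scalarization, theorem of the alternative, polyhedral cone, cone-compactness, robustness.

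*2020 Mathematics Subject Classification:* 90C46, 90C29, 49J53, 46A40.

## 1. Introduction

The six relations of Kuroiwa, Tanaka and Ha [8] compare two subsets of a vector space ordered by a convex cone $C$. Each has a scalarization function [9], built from the functional of Gerth and Weidner [4]. The function measures how far one set has to be translated before the relation holds. Its sign decides the relation only if an approximate comparison can be turned into an exact one, and this requires assumptions.

Such characterizations extend Gordan's theorem [5] to set-valued maps without convexity. Results of this kind were obtained by Nishizawa, Onodsuka and Tanaka [13] and by Ogata et al. [15]. Jiménez, Novo and Vílchez [7] gave related characterizations by the oriented distance. The closest work is Ogata's theorem [14, Lemma 3.8]. It needs no assumption for type (1), cone-closedness for types (3) and (5), and cone-compactness of one of the sets for types (2), (4) and (6). A weaker, sequential form of cone-compactness was introduced by Durea and Florea [2, 3] and developed by Han [6].

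Cone-compactness excludes many sets of interest, such as half-spaces under a pointed cone in dimension at least two. We therefore ask when it can be dropped. For a solid convex cone $C\ne X$ in a topological vector space $X$, we prove the following.

- For types (2) and (4), cone-closedness is enough if and only if all nonempty sets of upper bounds are sequentially $C$-compact. This is always so when $\operatorname{cl}C$ is polyhedral.
- If $X$ has no continuous linear map onto $\ell^\infty$, then closedness is enough for these types *only* when $\operatorname{cl}C$ is polyhedral. This conclusion is false in every space that has such a map.
- If $X$ is finite dimensional and $\operatorname{cl}C$ is not polyhedral, these two alternatives already fail for a half-space and a closed convex set.
- For type (6), closedness of both sets is enough if and only if $\operatorname{cl}C$ is a half-space.

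The second statement is the main one. It is in the spirit of Mirkil's characterization of finite dimensional polyhedral cones by closedness of their projections [12], but its proof is different. It uses a gliding hump argument and Rosenthal's lemma [16]. By more elementary arguments, we also replace Ogata's hypotheses by optimal ones for every solid cone.

Section 2 fixes the notation and collects the tools. Section 3 treats the conditions on the sets, then those on the cone, and ends with the theorem of the alternative (Theorem 3.14). Section 4 concerns robust feasibility.

## 2. Preliminaries

Let $X$ be a real topological vector space and $\mathcal P(X)$ the family of its nonempty subsets. Let $C\neq X$ be a convex cone with $\operatorname{int}C\ne\emptyset$. We fix $e\in\operatorname{int}C$, put $K:=\operatorname{cl}C$, and write $x\le y$ for $y-x\in K$. Then $K\ne X$ and $K+\operatorname{int}C\subset C$. The cone $K$ need not be pointed. It is *polyhedral* if it is defined by finitely many continuous homogeneous linear inequalities. The set of upper bounds of $B\in\mathcal P(X)$ is
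$$U(B):=\bigcap_{b\in B}(b+K).$$

For $\varepsilon>0$, the set $\{x\mid-\varepsilon e\le x\le\varepsilon e\}$ is a neighborhood of zero. Hence every $x$ satisfies $-te\le x\le te$ for large $t$, and
$$\operatorname{cl}(A\pm K)=\{x\mid x\pm\varepsilon e\in A\pm K\ \text{ for all }\varepsilon>0\}.\tag{2.1}$$

Let
$$Q:=\{f\in X^*\mid f\ge0\text{ on }K,\ f(e)=1\}.$$
This set is convex, and it is weak* compact by the Banach–Alaoglu theorem. Since $K$ is closed and solid, the separation theorem gives
$$x\le y\iff f(x)\le f(y)\ \text{ for all }f\in Q.\tag{2.2}$$
By the Krein–Milman theorem, it suffices to test the extreme points of $Q$. Thus $\operatorname{ext}Q$ is infinite whenever $K$ is not polyhedral.

**Definition 2.1.** (Set relations [8]) For $A,B\in\mathcal P(X)$ and $D\in\{C,K\}$,
$$\begin{aligned}
A\preceq_D^{(1)}B&\iff\forall a\in A\ \forall b\in B:\ b-a\in D;\\
A\preceq_D^{(2)}B&\iff\exists a\in A\ \forall b\in B:\ b-a\in D;\\
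A\preceq_D^{(3)}B&\iff\forall b\in B\ \exists a\in A:\ b-a\in D;\\
A\preceq_D^{(4)}B&\iff\exists b\in B\ \forall a\in A:\ b-a\in D;\\
A\preceq_D^{(5)}B&\iff\forall a\in A\ \exists b\in B:\ b-a\in D;\\
A\preceq_D^{(6)}B&\iff\exists a\in A\ \exists b\in B:\ b-a\in D.
\end{aligned}$$

**Definition 2.2.** (Scalarization functions [9]) For $k\in\operatorname{int}C$ and $i=1,\dots,6$,
$$Z^{(i)}_{C,k}(A,B):=\inf\{t\in\mathbb R\mid A\preceq^{(i)}_CB+tk\}\in[-\infty,\infty].$$

**Lemma 2.3.** *We have $Z^{(i)}_{C,k}(A,B)\le0$ if and only if $A\preceq^{(i)}_KB+\varepsilon e$ for all $\varepsilon>0$. In particular, this inequality does not depend on $k$, and it follows from $A\preceq_K^{(i)}B$.*

*Proof.* Suppose that the value is nonpositive, and let $\varepsilon>0$. Choose $\delta>0$ with $\delta k\le\varepsilon e$, and then $t<\delta$ with $A\preceq_C^{(i)}B+tk$. Since $\varepsilon e-tk\in K$, we get $A\preceq_K^{(i)}B+\varepsilon e$.

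Conversely, given $t>0$, choose $\varepsilon>0$ with $tk-\varepsilon e\in\operatorname{int}C$. Then $A\preceq_K^{(i)}B+\varepsilon e$ implies $A\preceq_C^{(i)}B+tk$. □

**Definition 2.4.** The pair $(A,B)$ is *$i$-exact* if
$$A\preceq_K^{(i)}B\iff Z^{(i)}_{C,k}(A,B)\le0.$$

Passing from $(A,B)$ to $(-B,-A)$ exchanges types (2) and (4), exchanges types (3) and (5), and preserves types (1) and (6). This applies to the relations, to the scalarization functions, and hence to exactness. We refer to it as *symmetry*.

A point $a$ is a *lower cluster point* of a sequence $(a_n)$ if, for every $\varepsilon>0$, we have $a\le a_n+\varepsilon e$ for infinitely many $n$.

**Definition 2.5.** A set $A\in\mathcal P(X)$ is

- *$C$-closed* [10] if $A+K$ is closed;
- *$C$-compact* [10] if every cover of $A$ by sets $O+C$, with $O$ open, has a finite subcover;
- *sequentially $C$-compact* if every sequence in $A$ has a lower cluster point in $A$;
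- *$C$-cut-closed* if, for every sequence $(a_n)$ in $A$, some $a\in A$ lies below all upper bounds of $\{a_n-e/n\mid n\in\mathbb N\}$.

A set $B$ has one of these properties for $-C$ if $-B$ has it for $C$.

The third notion is that of Durea and Florea [2], in the form given by Han [6, Theorem 3.3] for normed spaces. The fourth does not depend on $e$, by Proposition 3.1 below. The first implication of the next proposition is due to [2] in normed spaces.

**Proposition 2.6.** *For $A\in\mathcal P(X)$,*
$$C\text{-compact}\Rightarrow\text{sequentially }C\text{-compact}\Rightarrow C\text{-cut-closed}\Rightarrow C\text{-closed}.$$
*Moreover, $A$ is $C$-cut-closed in each of the following cases:*

(a) *every sequence in $A$ that is bounded above has a lower cluster point in $A$;*

(b) *$A$ is weakly compact.*

*Proof.* Suppose that $(a_n)\subset A$ has no lower cluster point in $A$. For each $a\in A$, choose $\varepsilon_a>0$ such that $a\le a_n+\varepsilon_ae$ for only finitely many $n$. The sets $(a-\varepsilon_ae+\operatorname{int}C)+C$ cover $A$, and each contains $a_n$ for only finitely many $n$. So $A$ is not $C$-compact.

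For (a) and (b), let $(a_n)\subset A$ and $Y:=U(\{a_n-e/n\mid n\in\mathbb N\})$. We may assume $Y\neq\emptyset$, so that $(a_n)$ is bounded above. In case (a), a lower cluster point $a\in A$ satisfies $a\le y+2\varepsilon e$ for all $y\in Y$ and $\varepsilon>0$. Hence $a\le y$. In case (b), a weak cluster point $a\in A$ satisfies $f(a)\le f(y)$ for all $f\in Q$ and $y\in Y$, and (2.2) applies. The second implication is contained in (a).

Finally, let $A$ be $C$-cut-closed and $x\in\operatorname{cl}(A+K)$. By (2.1), there are $a_n\in A$ with $a_n-e/n\le x$. Therefore $x\in A+K$. □

We shall also use the following classical result.

**Lemma 2.7.** (Rosenthal [16]; see also [1, Section I.4]) *Let $\mu_1,\mu_2,\dots$ be nonnegative finitely additive measures on the subsets of $\mathbb N$ with $\sup_m\mu_m(\mathbb N)<\infty$. For every $\varepsilon>0$, there is an infinite set $M\subset\mathbb N$ such that $\mu_m(M\setminus\{m\})<\varepsilon$ for all $m\in M$.*

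## 3. Main results

We first fix the cone and find the exact conditions on the sets. Types (4) and (5) follow from types (2) and (3) by symmetry. Part (a) below and the sufficiency in part (c) are known [14].

**Proposition 3.1.** *Let $A\in\mathcal P(X)$.*

(a) *$(A,B)$ is $1$-exact for every $B\in\mathcal P(X)$.*

(b) *$(A,B)$ is $2$-exact for every $B\in\mathcal P(X)$ if and only if $A$ is $C$-cut-closed.*

(c) *$(A,B)$ is $3$-exact for every $B\in\mathcal P(X)$ if and only if $A$ is $C$-closed.*

*Proof.* We use Lemma 2.3 throughout. Part (a) holds because $K$ is closed. By (2.1), $Z^{(3)}_{C,k}(A,B)\le0$ means $B\subset\operatorname{cl}(A+K)$, which gives (c).

The inequality $Z^{(2)}_{C,k}(A,B)\le0$ means that $B\subset U(\{a_n-e/n\mid n\in\mathbb N\})$ for some sequence $(a_n)$ in $A$. This gives the sufficiency in (b). For the necessity, take $B$ to be this set of upper bounds whenever it is nonempty. □

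**Theorem 3.2.** *Let $A\in\mathcal P(X)$. The pair $(A,B)$ is $6$-exact for every $(-C)$-closed set $B$ if and only if $A+K=X$ or $A$ is sequentially $C$-compact.*

*Proof.* $(\Leftarrow)$ If $A+K=X$, the relation always holds. Suppose that $A$ is sequentially $C$-compact and $Z^{(6)}_{C,k}(A,B)\le0$. Choose $a_n\in A$ and $b_n\in B$ with $a_n\le b_n+e/n$. A lower cluster point $a\in A$ of $(a_n)$ satisfies $a-\varepsilon e\in B-K$ for all $\varepsilon>0$. Since $B-K$ is closed, $a\in B-K$.

$(\Rightarrow)$ Assume $A+K\ne X$. Exactness for singletons $B$, together with (2.1), shows that $A+K$ is closed.

Let $(a_n)\subset A$. The set $\{s\in\mathbb R\mid a_n-se\in A+K\}$ is closed and contains $0$. It is bounded above, since otherwise $A+K=X$. Let $s_n\geq 0$ be its maximum, and put
$$w_n:=a_n-s_ne,\qquad B:=\operatorname{cl}\bigl(\{w_n-e/n\mid n\in\mathbb N\}-K\bigr).$$
Then $B-K=B$ is closed. Since $w_n\in A+K$, we have $Z^{(6)}_{C,k}(A,B)\le0$. Exactness gives a point $a\in A\cap B$.

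Let $\varepsilon>0$. By (2.1), there is $n$ with
$$a\le w_n-(1/n-\varepsilon)e.$$
The maximality of $s_n$ forces $n\ge1/\varepsilon$, and we also have $a\le a_n+\varepsilon e$. As $\varepsilon$ is arbitrarily small, $a$ is a lower cluster point of $(a_n)$. □

**Corollary 3.3.** *All pairs $(A,B)$ with $A$ $C$-closed and $B$ $(-C)$-closed are $6$-exact if and only if $K$ is a half-space.*

*Proof.* Let $K=\{f\ge0\}$, and let $A+K\ne X$ be closed. Then $f$ attains its minimum on $A$, and a minimizer is a lower cluster point of every sequence in $A$. So Theorem 3.2 applies.

If $K$ is not a half-space, there are distinct $f,g\in Q$. They are not proportional, so some $x$ satisfies $f(x)=0$ and $g(x)=-1$. The set $A=\{f\ge0\}$ is closed and satisfies $A+K=A\neq X$. Applying $g$ shows that the sequence $(nx)\subset A$ has no lower cluster point. Theorem 3.2 now gives a pair that is not $6$-exact. □

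We turn to the same question for types (2) and (4).

**Definition 3.4.** The cone $C$ has *property* (U) if every nonempty set of the form $U(B)$, $B\in\mathcal P(X)$, is sequentially $C$-compact.

**Theorem 3.5.** *The following statements are equivalent:*

(a) *$(A,B)$ is $2$-exact whenever $A$ is $C$-closed;*

(b) *$(A,B)$ is $4$-exact whenever $B$ is $(-C)$-closed;*

(c) *$C$ has property* (U).

*Proof.* Statements (a) and (b) are equivalent by symmetry.

If $U(A)=\emptyset$, then $A\preceq_K^{(4)}B'$ holds for no set $B'$, so every pair $(A,B)$ is $4$-exact. Otherwise $U(A)+K=U(A)\neq X$, and for every $B'\in\mathcal P(X)$,
$$A\preceq_K^{(4)}B'\iff U(A)\cap B'\ne\emptyset\iff U(A)\preceq_K^{(6)}B'.$$
By Lemma 2.3, $(A,B)$ is $4$-exact if and only if $(U(A),B)$ is $6$-exact. Hence (b) and (c) are equivalent by Theorem 3.2. □

**Proposition 3.6.**

(a) *If $K$ is polyhedral, then $C$ has property* (U).

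(b) *If $T:X\to\ell^\infty$ is a continuous linear surjection, then $T^{-1}(\ell^\infty_+)$ is a closed solid convex cone that has property* (U) *and is not polyhedral.*

*Proof.* (a) Write $K=\{x\mid p_j(x)\ge0,\ j=1,\dots,m\}$ with $p_j\in Q$, and put $T:=(p_1,\dots,p_m)$. Let $(y_n)\subset U(B)$. The numbers $\beta_j:=\sup_{b\in B}p_j(b)$ are finite, and $U(B)=T^{-1}(P)$, where
$$P:=\{w\in T(X)\mid w_j\ge\beta_j,\ j=1,\dots,m\}.$$
The recession cone of the polyhedron $P$ lies in $\mathbb R^m_+$. By the Minkowski–Weyl theorem, $P\subset P_0+\mathbb R^m_+$ for some polytope $P_0\subset P$. Choose $w^n\in P_0$ with $w^n\le Ty_n$ coordinatewise. A subsequence of $(w^n)$ converges to a point $Ty\in P_0$. Then $y\in U(B)$, and $y$ is a lower cluster point of $(y_n)$ because $Te=(1,\dots,1)$.

(b) The cone is closed and solid because $T$ is continuous and onto. Its lineality space $\ker T$ has infinite codimension, so it is not polyhedral. If $(y_n)\subset U(B)$, the coordinatewise infimum of $(Ty_n)$ belongs to $\ell^\infty$. Any preimage $y$ of it satisfies $y\in U(B)$ and $y\le y_n$ for all $n$. □

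The next lemma is related to [6, Proposition 3.4].

**Lemma 3.7.** *Under property* (U), *every increasing sequence that is bounded above has a least upper bound.*

*Proof.* Let $(z_n)$ be such a sequence and $Y$ its set of upper bounds. Then $-z_n\in U(-Y)$, so $(-z_n)$ has a lower cluster point $-z\in U(-Y)$. Thus $z\le y$ for all $y\in Y$. For each $\varepsilon>0$, we have $z_n\le z+\varepsilon e$ for infinitely many $n$, and hence for all $n$ by monotonicity. Therefore $z\in Y$. □

**Corollary 3.8.** *Suppose that $X$ is a vector lattice with positive cone $K$. Then $C$ has property* (U) *if and only if $X$ is Dedekind $\sigma$-complete.*

*Proof.* Assume (U). Given a countable set that is bounded above, apply Lemma 3.7 to the suprema of its first $n$ elements. Conversely, if $X$ is Dedekind $\sigma$-complete and $(y_n)\subset U(B)$, then $\inf_ny_n$ lies in $U(B)$ and is a lower cluster point of $(y_n)$. □

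We now show that a non-polyhedral cone with property (U) forces $\ell^\infty$ to be an image of $X$. The first of three lemmas does not use (U).

**Lemma 3.9.** *If $K$ is not polyhedral, there are $b_n\in X$ and $f_n\in Q$ such that*
$$b_n\le e,\qquad f_n(b_n)=1,\qquad b_n+b_m\le e\quad(n\ne m).$$

*Proof.* The infinite set $\operatorname{ext}Q$ has a weak* accumulation point $q\in Q$. Put $O_1:=Q$. Given an open neighborhood $O_n$ of $q$ in $Q$, choose $p_n\in O_n\cap\operatorname{ext}Q$ with $p_n\ne q$. Then choose disjoint open subsets $W_n\ni p_n$ and $O_{n+1}\ni q$ of $O_n$. The sets $W_n$ are pairwise disjoint.

By Milman's theorem [17, Theorem 3.25], all extreme points of the closed convex hull of the compact set $Q\setminus W_n$ lie in $Q\setminus W_n$. This hull therefore does not contain $p_n$. Weak* separation gives $x_n\in X$ and $\alpha_n\in\mathbb R$ with
$$p_n(x_n)>\alpha_n\ge f(x_n)\quad\text{for all }f\in Q\setminus W_n.$$
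Let $b_n$ be the positive multiple of $x_n-\alpha_ne$ for which $\max_{f\in Q}f(b_n)=1$, and let $f_n$ attain this maximum. Each $f\in Q$ satisfies $f(b_n)\le1$ for all $n$, and $f(b_n)>0$ for at most one $n$. The required inequalities follow from (2.2). □

The vector $e-b_n$ lies above $0$ and above all $b_m$ with $m\ne n$, and $f_n$ vanishes on it. However, these vectors need not have a common upper bound. The next lemma supplies a bounded substitute.

**Lemma 3.10.** *Suppose that $K$ is not polyhedral and $C$ has property* (U). *After passing to a subsequence of the pairs $(b_n,f_n)$, there are $r>0$ and $y_j\in X$ such that*
$$0\le y_j\le re,\qquad b_i\le y_j\quad(i<j),\qquad f_j(y_j)\le\tfrac14 .$$

*Proof.* Call a nonempty finite set $I\subset\mathbb N$ *$r$-good* if there are $y\in X$ and $n>\max I$ with
$$0\le y\le re,\qquad b_m\le y\quad(m\in I),\qquad f_n(y)\le\tfrac14.$$
We claim that, for some $r,N\in\mathbb N$, every nonempty finite subset of $\{N,N+1,\dots\}$ is $r$-good.

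Suppose not. We can then choose nonempty finite sets $I_1,I_2,\dots$ successively so that $I_r$ is not $r$-good and
$$\nu_r:=1+\max I_r<\min I_{r+1}.$$
Put $B:=\{0\}\cup\{b_m\mid m\in\bigcup_rI_r\}$. No $\nu_r$ belongs to any of the chosen sets, so Lemma 3.9 gives $e-b_{\nu_r}\in U(B)$ for all $r$. By (U), some $y\in U(B)$ satisfies
$$y\le e-b_{\nu_r}+\tfrac14e$$
for infinitely many $r$. For these $r$ we have $f_{\nu_r}(y)\le\frac14$. Take one of them so large that $y\le re$. Then $I_r$ is $r$-good, a contradiction. This proves the claim.

Put $n_0:=N$. For $j\ge1$, apply the claim to $I=\{n_0,\dots,n_{j-1}\}$, and call the resulting vector and index $y_j$ and $n_j$. The subsequence $(b_{n_j},f_{n_j})_{j\ge1}$ has the required properties. □

**Lemma 3.11.** *Under the assumptions of Lemma 3.10, there are $u_m\in K$ and $h_m\in Q$ such that, for all $m$,*
$$h_m(u_m)\ge\tfrac12,\qquad u_1+\dots+u_m\le(r+1)e.$$

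*Proof.* Take $b_j,f_j,y_j$ from Lemma 3.10 and put $\delta_m:=\frac14-2^{-m-1}$. We construct $z_m\in X$ and infinite sets $J_m\subset\mathbb N$ such that
$$z_m\le y_j+\delta_me\qquad(j\in J_m).\tag{3.1}$$
Start with $z_1:=0$ and $J_1:=\mathbb N$.

Given $z_m$ and $J_m$, let $i:=\min J_m$ and $h_m:=f_i$. For $j\in J_m\setminus\{i\}$, the vector $y_j+\delta_me$ is an upper bound of $\{z_m,b_i\}$. By (U), these vectors have a lower cluster point $z_{m+1}\in U(\{z_m,b_i\})$. Since $\delta_{m+1}>\delta_m$, condition (3.1) holds for $m+1$ with some infinite set $J_{m+1}\subset J_m\setminus\{i\}$. Furthermore,
$$h_m(z_m)\le f_i(y_i)+\delta_m\le\tfrac12,\qquad h_m(z_{m+1})\ge f_i(b_i)=1.$$

Put $u_m:=z_{m+1}-z_m\in K$. Then $h_m(u_m)\ge\frac12$, and (3.1) gives $u_1+\dots+u_m=z_{m+1}\le(r+1)e$. □

The last step adapts the classical construction of copies of $\ell^\infty$ in Dedekind $\sigma$-complete Banach lattices (see [11, Chapter 2]) and Rosenthal's perturbation argument [16]. It needs no lattice operations in $X$.

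**Theorem 3.12.** *If $C$ has property* (U) *and $K$ is not polyhedral, then there is a continuous linear map from $X$ onto $\ell^\infty$.*

*Proof.* Take $u_m,h_m$ from Lemma 3.11. For $\xi\in\ell^\infty_+$, the sums $s_n(\xi):=\sum_{l\le n}\xi_lu_l$ increase and are bounded above by $(r+1)\|\xi\|_\infty e$. By Lemma 3.7, they have a least upper bound $\sigma(\xi)$. Two least upper bounds differ by an element of $K\cap(-K)$, on which every $h_m$ vanishes. Hence
$$\mu_m(\xi):=h_m(\sigma(\xi))$$
is well defined, nonnegative and positively homogeneous.

To see that $\mu_m$ is additive, let $\xi,\eta\in\ell^\infty_+$ and let $w$ be an upper bound of $(s_n(\xi+\eta))$. Monotonicity gives $w\ge s_n(\xi)+s_l(\eta)$ for all $n,l$. Taking least upper bounds first in $n$ and then in $l$, we obtain $w\ge\sigma(\xi)+\sigma(\eta)$. Thus $\sigma(\xi)+\sigma(\eta)$ is a least upper bound of $(s_n(\xi+\eta))$.

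Consequently, $\mu_m$ extends to a positive linear functional on $\ell^\infty$, with
$$\mu_m(\mathbf 1_{\mathbb N})\le r+1,\qquad\mu_m(\mathbf 1_{\{m\}})=h_m(u_m)\ge\tfrac12.$$
By Lemma 2.7, there is an infinite set $M$ such that $\mu_m(\mathbf 1_{M\setminus\{m\}})<\frac14$ for all $m\in M$.

Identify $\ell^\infty(M)$ with the bounded sequences that vanish outside $M$, and define
$$\Lambda:\ell^\infty(M)\to\ell^\infty(M),\qquad\Lambda\xi:=(\mu_m(\xi))_{m\in M}.$$
Let $\Delta$ be the diagonal operator with entries $\mu_m(\mathbf 1_{\{m\}})$. Then $\|\Delta^{-1}\|\le2$, and positivity of the $\mu_m$ gives $\|\Lambda-\Delta\|\le\frac14$. So $\Lambda$ is invertible, by the Neumann series.

Finally, put $Tx:=(h_m(x))_{m\in M}$. This linear map sends the neighborhood $\{x\mid-e\le x\le e\}$ into the unit ball of $\ell^\infty(M)$, so it is continuous. For every $\xi\in\ell^\infty(M)$,
$$T\bigl(\sigma(\xi^+)-\sigma(\xi^-)\bigr)=\Lambda\xi.$$
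Hence $T$ maps $X$ onto $\ell^\infty(M)$, which is isometric to $\ell^\infty$. □

In finite dimensions, the failure for non-polyhedral cones occurs even with convex sets.

**Theorem 3.13.** *Let $X=\mathbb R^d$, and suppose that $K$ is not polyhedral. Then there are $q\in Q$ and a nonempty closed convex set $B$ such that $(\{q\ge0\},B)$ is not $2$-exact.*

*Proof.* We first recall a standard fact about concave envelopes. Let $G$ be a face of $Q$, let $p\in G$, and let $g:Q\to\mathbb R$ be continuous with $g\le\alpha$ on $G$. Then, for each $\varepsilon>0$, there is $y\in X$ with
$$f(y)\ge g(f)\quad(f\in Q),\qquad p(y)=\alpha+\varepsilon.\tag{3.2}$$
Indeed, the convex hull of the graph of $g$ is compact. It does not contain $(p,\alpha+\varepsilon)$, because $G$ is a face. Strict separation gives $x\in X$ and $\beta\in\mathbb R$ with
$$f(x)+\beta g(f)<p(x)+\beta(\alpha+\varepsilon)\qquad(f\in Q).$$
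Taking $f=p$ shows that $\beta>0$, so we may assume $\beta=1$. Then $y:=(\alpha+\varepsilon+p(x))e-x$ satisfies (3.2).

Now choose distinct points $f_n\in\operatorname{ext}Q$ converging to some $q\in Q$, with $f_n\ne q$. Let $G$ be the face of $Q$ that has $q$ in its relative interior. It is closed, and no point of $G\setminus\{q\}$ sufficiently near $q$ is extreme. We may therefore assume that $f_n\notin G$ for all $n$. By Tietze's theorem, there is a continuous function $g$ on $Q$ with
$$g=0\ \text{ on }G,\qquad g(f_n)=\|f_n-q\|^{1/2}.$$
Put $A:=\{x\mid f(x)\le g(f)\text{ for all }f\in Q\}$ and $H:=\{q\le0\}$. The set $A$ is nonempty, closed and convex.

By (3.2), for every $\varepsilon>0$ the set $A$ has an upper bound $y$ with $q(y)=\varepsilon$. Hence $Z^{(4)}_{C,k}(A,H)\le0$.

Applying (3.2) to $-g$ and the face $\{f_n\}$ gives $\sup_{x\in A}f_n(x)=g(f_n)$. An upper bound $y\in H$ of $A$ would thus satisfy
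$$\|f_n-q\|^{1/2}\le f_n(y)\le(f_n-q)(y)\le\|f_n-q\|\,\|y\|,$$
which is impossible for large $n$. So $(A,H)$ is not $4$-exact. By symmetry, $B:=-A$ has the required property. □

We can now state the theorem of the alternative. Let $V$ be a nonempty set, $F:V\to\mathcal P(X)$ and $S\in\mathcal P(X)$. We say that *the alternative of type $(i)$ holds* if exactly one of the following statements is true:

(I) there is $v\in V$ with $F(v)\preceq^{(i)}_{\operatorname{cl}C}S$;

(II) there is $k\in\operatorname{int}C$ with $Z^{(i)}_{C,k}(F(v),S)>0$ for all $v\in V$.

**Theorem 3.14.** (Gordan-type theorem of the alternative) *Let $C\ne X$ be a solid convex cone in a real topological vector space $X$.*

(a) *The alternative of type $(1)$ always holds. The alternative of type $(i)$ holds if*

- *$F$ has $C$-cut-closed values, for $i=2$;*
- *$F$ has $C$-closed values, for $i=3$;*
- *$S$ is $(-C)$-cut-closed, for $i=4$;*
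- *$S$ is $(-C)$-closed, for $i=5$;*
- *$F$ has sequentially $C$-compact values and $S$ is $(-C)$-closed, or $F$ has $C$-closed values and $S$ is sequentially $(-C)$-compact, for $i=6$.*

(b) *Each of the following statements is equivalent to property* (U), *and both are true if $\operatorname{cl}C$ is polyhedral:*

- $(\mathrm G_2)$ *the alternative of type $(2)$ holds for all $V,F,S$ such that $F$ has $C$-closed values;*
- $(\mathrm G_4)$ *the alternative of type $(4)$ holds for all $V,F,S$ such that $S$ is $(-C)$-closed.*

(c) *Suppose that $X$ has no continuous linear map onto $\ell^\infty$. This is the case if $X$ is separable or a reflexive Banach space. Then $(\mathrm G_2)$ and $(\mathrm G_4)$ hold if and only if $\operatorname{cl}C$ is polyhedral.*

(d) *If $X$ has a continuous linear map onto $\ell^\infty$, then $(\mathrm G_2)$ and $(\mathrm G_4)$ hold for some closed solid convex cone in $X$ that is not polyhedral.*

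*Proof.* By Lemma 2.3, (I) and (II) cannot both be true. If all pairs $(F(v),S)$ are $i$-exact and (I) fails, then (II) holds for every $k\in\operatorname{int}C$. If a pair $(A,S)$ is not $i$-exact, then both statements fail for the constant map $F\equiv A$.

Part (a) now follows from Proposition 3.1, Theorem 3.2 and symmetry. Part (b) follows from Theorem 3.5 and Proposition 3.6(a).

The equivalence in (c) follows from (b) and Theorem 3.12. A continuous image of a separable space is separable. By the open mapping theorem, a Banach space that is a continuous linear image of a reflexive Banach space is reflexive. Since $\ell^\infty$ is neither separable nor reflexive, both classes of spaces satisfy the hypothesis of (c).

Part (d) follows from (b) and Proposition 3.6(b). □

**Remark 3.15.** By Proposition 2.6, part (a) contains [14, Lemma 3.8]. Its hypotheses are strictly weaker for $i=2,4,6$. For $i=2,4$, take a pointed cone $K\subset\mathbb R^d$, $d\ge2$, and $f\in Q$ positive on $K\setminus\{0\}$. The half-space $\{f\ge0\}$ meets each set $y-K$ in a compact set, so it is $C$-cut-closed. By the proof of Corollary 3.3, it is not sequentially $C$-compact. For $i=6$, see [3, Example 2.1].

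The hypotheses in (a) cannot be weakened as conditions on one set alone. For $i=2,\dots,5$, every set that violates the hypothesis has a partner for which the alternative fails, by Proposition 3.1. For $i=6$, every set $A$ with $A+K\neq X$ that is not sequentially $C$-compact has such a partner among the $(-C)$-closed sets, by Theorem 3.2.

**Remark 3.16.** By Corollary 3.8, $(\mathrm G_2)$ and $(\mathrm G_4)$ hold for the usual cones of $\ell^\infty$ and $L^\infty[0,1]$. By part (c), they fail for the usual cone of $C[0,1]$, for Lorentz cones of dimension at least three, and for the positive semidefinite matrices of order at least two. For non-lattice cones in spaces that map onto $\ell^\infty$, property (U) is still necessary and sufficient, but we do not give an explicit list of the cones that have it.

## 4. Application

We return to the robustness question of [14, Section 4]. Let $C\ne\mathbb R^d$ be a closed solid convex cone in $\mathbb R^d$, and let $k\in\operatorname{int}C$. Consider a constraint $x\le r$, where a decision $s$ allows the values $x\in F(s)$ and the right-hand side is only known to lie in a set $R$. Both sets are assumed nonempty.

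Call $s$ *robustly feasible* if a single $x\in F(s)$ satisfies $x\le r$ for all $r\in R$. The question is whether the following scalar test is correct:
$$s\text{ is robustly feasible}\iff Z^{(2)}_{C,k}(F(s),R)\le0.\tag{4.1}$$

**Corollary 4.1.**

(a) *Let $C=\{x\mid\langle p_j,x\rangle\ge0,\ j=1,\dots,m\}$ with $\langle p_j,k\rangle=1$. Then (4.1) holds for every $R$ if and only if $F(s)+C$ is closed. Moreover,*
$$Z^{(2)}_{C,k}(F(s),R)=\inf_{x\in F(s)}\ \max_{1\le j\le m}\Bigl(\langle p_j,x\rangle-\inf_{r\in R}\langle p_j,r\rangle\Bigr).$$

(b) *If $C$ is not polyhedral, then (4.1) fails for some closed half-space $F(s)=F(s)+C$ and some closed convex set $R$.*

(c) *For any $C$, (4.1) holds for every $R$ if $F(s)+C$ is closed and contains no half-line with direction in $-C\setminus\{0\}$.*

*Proof.* The equivalence in (a) follows from Theorem 3.5 and Propositions 2.6, 3.1 and 3.6. The formula is Definition 2.2 written in terms of the inequalities defining $C$. Part (b) is Theorem 3.13.

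For (c), let $a_n\in F(s)$ satisfy $a_n\le y$ for all $n$. Suppose that $(a_n)$ is unbounded. Along a subsequence, $\|y-a_n\|\to\infty$ and
$$c_n:=\frac{y-a_n}{\|y-a_n\|}\to c\in C\setminus\{0\}.$$
For fixed $t\ge0$, we have $a_n\le y-tc_n$ for large $n$ in this subsequence. Hence $y-tc\in F(s)+C$ for all $t\ge0$, contrary to the assumption.

So $(a_n)$ is bounded, and a subsequence converges to some $x\in F(s)+C$. Any $a\in F(s)$ with $a\le x$ is a lower cluster point of $(a_n)$. Propositions 2.6(a) and 3.1(b) complete the proof. □

For polyhedral data, the formula in (a) is the linear program of Yu et al. [18] used in [14]. Corollary 4.1(a) shows that the test remains correct without any boundedness or convexity assumption on $F(s)$ or $R$, as long as $F(s)+C$ is closed. The corresponding statements for type (4) follow by symmetry.

For a semidefinite constraint, two scenarios can already make the test fail.

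**Example 4.2.** Let $C=\{x\in\mathbb R^3\mid x_1,x_2\ge0,\ x_1x_2\ge x_3^2\}$ and $k=(1,1,0)$. Put
$$F(s)=\{x\mid x_2\ge0\},\qquad R=\{(0,0,1),(0,0,-1)\}.$$
Then $F(s)+C=F(s)$ is closed. For $t>0$, the point $x=(-1/t,0,0)\in F(s)$ satisfies
$$r+tk-x=(t+1/t,\ t,\ \pm1)\in C\qquad(r\in R).$$
Thus $Z^{(2)}_{C,k}(F(s),R)\le0$. However, a point $x\in F(s)$ below both elements of $R$ must have $x_2=0$, and then both $x_3=1$ and $x_3=-1$. So $s$ is not robustly feasible.
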